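# Residual Mixing is Never Sharper Than a Ring

Claude

*Autonomous unpublished manuscript*

## Abstract

The computational graph of a neural network limits how strongly one position can influence another. Normalised minimax fidelity measures this influence, granting each input its most favourable depth. Tjandra et al. (2026) bound it by the backward mixing time when the graph is feedforward. We ask how sharp a graph can become when feedback edges, arbitrary weights and unlimited depth are all allowed.

We prove that if each of the $n$ nodes retains a fraction $\alpha$ of its own state, then some output has fidelity $O(\sqrt{n/\alpha})$, even on average over its inputs. The directed ring attains this bound. For constant $\alpha$, no rewiring or reweighting can therefore give every node more than $O(n^{-1/2})$ influence on every other node.

For residual graphs with backward mixing time at most $T$, we determine the optimal fidelity up to constants. It is $\sqrt{\min\{n,T\}}$ when every node is an output. It is $\min\{n,\sqrt{n\log(1+T/n)}\}$ for a single output, where feedforward graphs are already optimal. For unweighted directed graphs, the largest averaged fidelity is $\Theta(\sqrt n\log n)$, against the known $\Theta(\log n)$ for undirected graphs. The upper bounds all rest on one inequality for non-reversible Markov chains.

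## 1. Introduction

Transformers and graph neural networks repeatedly average features along the edges of a computational graph. Averaging dilutes individual inputs, an effect known as over-squashing (Alon & Yahav, 2021). A large literature tries to reduce it by changing the graph (Topping et al., 2022; Deac et al., 2022; Di Giovanni et al., 2023), so it is natural to ask how much any such change can achieve.

Vitvitskyi et al. (2025) introduced *normalised minimax fidelity* to make this question precise for feedforward graphs. It equals $1$ for fully-connected attention, has order $\sqrt n$ for the line graph, and would equal $n$ if every input could reach the output undiluted. Tjandra et al. (2026) proved that it is at most $\frac83$ times the backward mixing time.

Their theorem says that a sharp graph must be slow, but does not say how much sharpness slowness can buy. It also assumes acyclicity, which fails in encoders and graph neural networks. Cycles could plausibly help: they let a signal reuse nodes at many depths, and they allow exponential mixing times even without weights.

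In this paper we determine the limits of fidelity over all directed graphs. Our contributions are as follows.

- **A Universal Fidelity Bound.** Every graph with a residual connection has an output of fidelity $O(\sqrt n)$, whatever its weights and depth. The directed ring is optimal up to a constant (Theorems 5.1 and 5.4). The bound carries over to nonexpansive nonlinear networks of any width.
- **A Budget for Sharpness.** Attaining total fidelity $S$ between depths $T$ and $2T$ costs $S^2$. A residual graph has only $O(n)$ to spend across all such ranges together (Theorem 6.1).
- **Feedback Does Not Improve the Tradeoff.** For residual graphs with a single output, the optimal tradeoff between fidelity and backward mixing time is the same with and without cycles (Theorem 6.2). The proof also covers multiple sources and averaged mixing times, both left open by Tjandra et al.
- **The Limit for Uniform Graphs.** Over all unweighted directed graphs with self-loops, the largest averaged fidelity is $\Theta(\sqrt n\log n)$ (Theorem 6.3).

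## 2. Related Work

We use the metrics of Vitvitskyi et al. (2025) and the backward-walk interpretation of Tjandra et al. (2026). Sáez de Ocáriz Borde (2025) applies these metrics to convex combinations of attention heads, which our theorems also cover. All three papers assume a feedforward graph. The sensitivity bounds of Topping et al. (2022) and Di Giovanni et al. (2023) involve powers of a given adjacency matrix. We bound such powers over all choices of graph.

The closest mathematical work is by Norris, Peres and Zhai (2014). Answering a question of Aldous, Ding and Oveis Gharan, they show that $\sum_y\sup_t p^t(x,y)=O(\log n)$ for random walk on an undirected graph, and that this is tight. Their proof needs reversibility. Theorems 5.1 and 6.3 are its directed counterparts.

The scale $\sqrt n$ is familiar from results on a single hitting time. Examples are the variance bound of Aldous & Shepp (1987) and the pointwise bound of Norris et al. for reversible chains; see Chiclana (2026) for recent work on hitting times in graphs. We need pointwise control, without reversibility, of all targets at all time scales together. Our proof inserts pieces into walks, in the spirit of Kesten's (1963) pattern argument and Mecke's (1967) formula, and uses Hopf's (1954) maximal ergodic theorem.

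## 3. Background

A *computational graph* $G$ on $n\ge2$ nodes is given by a non-negative matrix $\mathbf A$, where $A_{xz}$ is the weight with which $x$ attends to $z$. Its diffusion matrix is $\boldsymbol\Delta=\mathrm{RowNorm}(\mathbf A)$. We keep just one of the structural assumptions of Tjandra et al.

- **Self-Loops.** We require $A_{xx}>0$ for every node $x$.
- **Feedback is Allowed.** The graph may have cycles and any number of sources and sinks.

The *backward walk* steps from $x$ to $z$ with probability $\Delta_{xz}$. The influence $\Delta^t_{xy}$ of $y$ on $x$ after $t$ layers is the probability that this walk goes from $x$ to $y$ in $t$ steps.

We write $a\lesssim b$ for $a\le Cb$ with an absolute constant $C$. The symbol $\log$ means $\log_2$, and a number is *dyadic* if it equals $2^i$ for some $i\in\mathbb Z$.

### 3.1. Speed: Backward Mixing Time

Self-loops make the walk aperiodic, so $\boldsymbol\Delta^t$ converges to a matrix $\boldsymbol\Pi$. Put $\mathrm{dist}_x(t)=\sum_y|\Delta^t_{xy}-\Pi_{xy}|$ and
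$$T_{bwd}=\min\{t\ge1:\ \max_x\mathrm{dist}_x(t)<\tfrac12\}.$$
This agrees with the definition of Tjandra et al. on their graphs. The *averaged* backward mixing time $T_{avg}$ replaces the maximum over $x$ by the mean.

### 3.2. Sharpness: Fidelity

Let $\phi_{oy}=\sup_{t\ge0}\Delta^t_{oy}$. For an output node $o$, the normalised minimax fidelity and the *averaged fidelity* are
$$F_o=n\min_y\phi_{oy},\qquad \bar F_o=\sum_y\phi_{oy}.$$
Thus $F_o\le\bar F_o\le n$. In a feedforward graph, the usual fidelity is $F_o$ with $o$ the sink. When every node is an output, the relevant quantity is $F_{all}=\min_oF_o$.

### 3.3. Edge Weighting Schemes

Our bounds depend on the weights through
$$\alpha=\min\{\tfrac12,\min_x\Delta_{xx}\},\qquad \kappa=\max_{x,z}\frac{\Delta_{xz}}{\Delta_{xx}},\qquad m=n\min\Big\{\frac1\alpha,\ \kappa\log\frac1\alpha\Big\}.$$
We call $m$ the *effective size*. It satisfies $n\le m\le n/\alpha$.

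- **Residual Graphs** have $\Delta_{xx}\ge\frac12$ and otherwise arbitrary weights, as in attention rollout (Abnar & Zuidema, 2020). Here $m=n$. Any other fixed residual weight gives $m=O(n)$.
- **Uniform Graphs** have $A_{xz}\in\{0,1\}$. If in-degrees are at most $d_{\max}\ge2$, then $\kappa=1$ and $m\le n\log d_{\max}$.
- **$(c,d)$-Constrained Graphs** have all non-zero weights in $[c,d]$. Then $\kappa\le d/c$ and $\alpha\ge c/(d\cdot d_{\max})$.

## 4. Detours Blur the Backward Walk

High fidelity requires the walk to arrive at predictable times. This section limits how predictable those times can be.

Let $g_z(h)=\sum_{0\le u<h}\Delta^u_{zz}$ and $\rho_z(h)=g_z(h)/h$. From any start, the expected number of visits to $z$ in $h$ consecutive times is at most $g_z(h)$, as one sees by stopping at the first such visit. Hence $g_z$ is subadditive, and $\rho_z(1)\ge\rho_z(2)\ge\rho_z(4)\ge\cdots$.

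**Definition 4.1.** For dyadic $h$, let $D(h)=\sum_zD_z(h)$, where
$$D_z(h)=\begin{cases}\rho_z(h)-\rho_z(4h)&h\ge1,\\ \min\{1/h,\kappa\}&\alpha<h<1,\\ 0&h\le\alpha.\end{cases}$$

For $h\ge1$, one may think of $D(h)$ as counting the nodes that release the walk after about $h$ steps. These terms telescope to at most $2n$, and the terms with $h<1$ sum to at most $2m$. Therefore
$$\sum_{h\text{ dyadic}}D(h)\le4m.\tag{1}$$

We also need the influence averaged over depths of order $T\ge1$:
$$M_T(x,y)=\frac1T\sum_{t\ge0}e^{-t/(4T)}\Delta^t_{xy},\qquad\text{which satisfies}\quad\sum_yM_T(x,y)\le5.$$

**Theorem 4.2 (Peak Inequality).** *Let $T\ge1$ and $\lambda\ge4$ be dyadic, and put $\theta_k=2^{\lfloor k/4\rfloor-2k}$. For all nodes $o,y$ and all integers $\tau\in[T,2T]$,*
$$\Delta^\tau_{oy}\lesssim\lambda M_T(o,y)+\frac1\lambda\sum_{k\ge1}2^{-k/2}\sum_zD_z\Big(\frac{\theta_kT}{\lambda^2}\Big)M_T(z,y).$$

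*Proof Sketch.* The first term bounds the average of $\Delta^t_{oy}$ over a window of width $T/\lambda$. We halve the window until it has width one. If a step of the walk could often have been replaced by a short detour, it adds timing noise, which keeps the average from growing much. Steps without such detours are rarely repeated, and the $D_z$ pay for them. Appendix A gives the complete proof. □

## 5. The Universal Fidelity Bound

### 5.1. Some Output is Always Blurred

**Theorem 5.1 (Universal Fidelity Bound).** *For every computational graph and every stationary distribution $\pi$ of its backward walk,*
$$\sum_x\pi_x\bar F_x\lesssim\sqrt m\le\sqrt{n/\alpha}.$$
*In particular, $F_{all}\lesssim\sqrt n$ for every residual graph.*

*Proof.* The pairs $x=y$ contribute $1$ to $\sum_{x,y}\pi_x\phi_{xy}$. Consider the pairs $x\ne y$ with $\pi_x\phi_{xy}>0$, all of which have $\pi_y>0$. For each, choose $\tau\ge1$ with $\Delta^\tau_{xy}\ge\phi_{xy}/2$, and let $T_{xy}$ be the dyadic number with $\tau\in[T_{xy},2T_{xy})$.

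Hopf's maximal ergodic theorem states that, for $f\ge0$ and $s>0$,
$$\pi\Big\{x:\ \sup_{N\ge1}\frac1N\sum_{t<N}(\boldsymbol\Delta^tf)(x)>s\Big\}\le\frac1s\sum_x\pi_xf(x).$$
The weights defining $M_T$ are decreasing and sum to at most $5$. Summation by parts thus bounds $M^*(x,y)=\sup_{T\ge1}M_T(x,y)$ by five times the maximal function of $f=\mathbf 1_{\{y\}}$. Hence
$$\pi\{x:M^*(x,y)>s\}\le5\pi_y/s.$$

Define the *class* of $(x,y)$ as the least $i\ge0$ with $M^*(x,y)\le4^i\pi_y$. For every $y$ and $i$, we obtain
$$\pi\{x:(x,y)\text{ has class }i\}\le20\cdot4^{-i}.\tag{2}$$
Since $M^*\le5$, every $y$ appearing in class $i$ has $\pi_y\le20\cdot4^{-i}$. These $y$ therefore have total mass at most $\min\{1,20n4^{-i}\}$.

For the pairs in class $i$, apply Theorem 4.2 with $T=T_{xy}$ and $\lambda=\lambda_i$, the least dyadic number that is at least $4+2^{-i}\sqrt m$. Multiply by $\pi_x$ and sum.

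By (2), the first terms contribute at most $20\lambda_i\pi_y$ for each $y$. Using $\min\{1,a\}\le\sqrt a$ and $n\le m$, their total is at most
$$20\lambda_i\min\{1,20n4^{-i}\}\lesssim2^{-i}\sqrt m.$$

The second term depends on $x$ only through $T_{xy}$. Group the pairs by this value $T$, apply (2), and sum $M_T(z,y)$ over $y$. By (1), the total is at most
$$\frac{100\cdot4^{-i}}{\lambda_i}\sum_{k\ge1}2^{-k/2}\sum_{T\text{ dyadic}}D\Big(\frac{\theta_kT}{\lambda_i^2}\Big)\lesssim\frac{4^{-i}m}{\lambda_i}\le2^{-i}\sqrt m.$$
Summing over $i\ge0$ completes the proof. □

If $\boldsymbol\Delta$ is doubly stochastic, we may take $\pi$ uniform, and the theorem bounds the mean influence over all pairs of nodes. It also applies beyond linear averaging.

**Corollary 5.2.** *Let a network have layers $v^{t+1}_x=f_{t,x}(v^t)$, with features in any normed space, such that*
$$\|f_{t,x}(v)-f_{t,x}(v')\|\le\sum_z\Delta_{xz}\|v_z-v'_z\|.$$
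*Then there is an output $o$ for which, for at least half of the inputs $y$, the feature $v^t_o$ is $O(\sqrt m/n)$-Lipschitz in $v^0_y$ at every depth $t$.*

*Proof.* By induction on $t$, the Lipschitz constant is at most $\Delta^t_{oy}$. Choose $o$ with $\bar F_o\lesssim\sqrt m$. At least half of the $y$ have $\phi_{oy}\le2\bar F_o/n$. □

### 5.2. Tightness of the Bound

Several of our lower bounds use the following observation.

**Lemma 5.3.** *Suppose the walk from $o$ enters a set $Y$ at time $Z$ and stays for $W$ time units, with $W$ independent of $Z$. If $\operatorname{Var}Z\le\sigma^2$ and $\mathbb P(W\ge\nu)\ge\frac12$, where $1\le\nu\le\sigma$, then $\sum_{y\in Y}\phi_{oy}\ge\nu/(16\sigma)$.*

*Proof.* By Chebyshev's inequality, with probability at least $\frac38$ we have both $|Z-\mathbb EZ|\le2\sigma$ and $W\ge\nu$. The walk is then in $Y$ at $\nu$ or more of the integer times in $[\mathbb EZ-2\sigma,\mathbb EZ+3\sigma]$. There are at most $6\sigma$ such times. At one of them, the walk is in $Y$ with probability at least $\nu/(16\sigma)$. □

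The *ring* arranges the nodes in a directed cycle. Each node gives weight $\alpha$ to itself and $1-\alpha$ to its predecessor.

**Theorem 5.4.** *(a) For $1/n\le\alpha\le1/2$, the ring has $F_{all}\ge\frac1{32}\sqrt{n/\alpha}$.*

*(b) For $T\ge6$, the supremum of $F_{all}$ over residual graphs with $T_{bwd}\le T$ is $\Theta(\sqrt{\min\{n,T\}})$.*

*Proof.* (a) The arrival time at any node is a sum of fewer than $n$ independent geometric variables, each of variance at most $4\alpha$. Apply Lemma 5.3 with $\nu=1$ and $\sigma=2\sqrt{\alpha n}$.

(b) The upper bound follows from Theorem 5.1 and Theorem 6.2 below. For the lower bound, put $L=\min\{n,\lfloor T/3\rfloor\}$ and split the nodes into $L$ non-empty, cyclically ordered groups of size at most $2n/L$. The walk stays put with probability $\frac12$. When it moves, it resets to a uniform node with probability $1/L$, and otherwise goes to a uniform node of the next group.

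Coupling at the first reset gives $\mathrm{dist}_x(3L)\le2e^{-3/2}<\frac12$, so $T_{bwd}\le T$. If $y$ lies $k$ groups ahead of $x$, where $1\le k\le L$, then
$$\Delta^{2k}_{xy}\ge\binom{2k}{k}4^{-k}\Big(1-\frac1L\Big)^k\frac L{2n}\ge\frac1{2\sqrt k}\cdot\frac14\cdot\frac L{2n}\ge\frac{\sqrt L}{16n}.\qquad□$$

## 6. Graphs With a Single Output

A designated output can exceed $\sqrt n$ by receiving different inputs at very different depths. We now determine how far this can go.

### 6.1. A Budget for Sharpness

Fix an output $o$. For dyadic $T\ge1$, let
$$S_T=\sum_y\max_{T\le t<2T}\Delta^t_{oy}.$$

**Theorem 6.1 (Sharpness Budget).** *There is an absolute constant $C_1$ such that, for every graph and output,*
$$\sum_{T:\,S_T\ge C_1}S_T^2\lesssim m.$$
*Moreover, $S_T\lesssim\sqrt{T/\alpha}$ for every $T$.*

*Proof.* Summing Theorem 4.2 over $y$ gives an absolute constant $C_0$ such that
$$S_T\le C_0\Big(\lambda+\frac1\lambda\sum_{k\ge1}2^{-k/2}D(\theta_kT/\lambda^2)\Big)$$
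for all dyadic $\lambda\ge4$. Put $C_1=16C_0$. When $S_T\ge C_1$, take the dyadic $\lambda_T\in(S_T/(4C_0),S_T/(2C_0)]$. Then $\lambda_T\ge4$ and
$$\lambda_T^2\le\sum_{k\ge1}2^{-k/2}D(\theta_kT/\lambda_T^2).$$
Since $\sum_{k\ge1}2^{-k/4}<6$, we can assign to $T$ a pair $(k,h)$ with
$$h=\theta_kT/\lambda_T^2,\qquad\lambda_T^2\le6\cdot2^{-k/4}D(h).\tag{3}$$

Among the scales assigned to one pair, the values $\lambda_T^2=\theta_kT/h$ are distinct powers of two. Their sum is at most twice the largest, so
$$\sum_{T\text{ assigned to }(k,h)}S_T^2\lesssim2^{-k/4}D(h).\tag{4}$$
Summing over $k$ and $h$ and applying (1) proves the first claim.

Finally, (3) forces $D(h)>0$, hence $h>\alpha$ and $\lambda_T^2\le T/\alpha$. When $S_T<C_1$, the second claim is immediate. □

### 6.2. Feedback Does Not Improve the Tradeoff

Write $\Psi(T)=\min\{n,\sqrt{n\log(1+T/n)}\}$.

**Theorem 6.2.** *Every computational graph and output satisfy*
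$$\bar F_o\lesssim\alpha^{-1/2}\,\Psi(T_{bwd}),\qquad F_o\lesssim\alpha^{-1/2}\,\Psi(T_{avg}).$$
*Conversely, for all integers $n\ge3$ and $T\ge32$, some residual feedforward graph with a unique source and a unique sink $o$ has $T_{bwd}\le T$ and $F_o\gtrsim\Psi(T)$.*

In particular, a residual graph that gives every input a constant influence must have mixing time $2^{\Omega(n)}$, however it is wired.

*Proof.* For an integer $U\ge1$, let $B(U)=\max_x\sum_y\max_{t<U}\Delta^t_{xy}$. For the maximising $x$, we have $B(U)\le1+\sum_{T<U}S_T$.

By Theorem 6.1, the scales $T\le n$ contribute $O(\sqrt{\min\{n,U\}/\alpha})$. There are $J\lesssim\log(1+U/n)$ remaining scales, and by Cauchy–Schwarz they contribute $O(J+\sqrt{mJ})$. Since $B(U)\le n$ and $\min\{n,J\}\le\sqrt{nJ}$, we get
$$B(U)\lesssim\alpha^{-1/2}\,\Psi(U).\tag{5}$$

To handle later times, put
$$Y=\{x:\mathrm{dist}_x(U)\le1\},\qquad\Phi=\max_z\sum_{y\in Y}\phi_{zy},$$
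and suppose $Y$ is non-empty. For $y\in Y$, stopping the walk when it first enters $Y$ gives
$$\phi_{zy}\le\sum_{x\in Y}\mathbb P_z(\text{the first entry to }Y\text{ is at }x)\,\phi_{xy}.$$
So the maximum defining $\Phi$ is attained at some $x\in Y$. For $t\ge U$, the identity $\boldsymbol\Pi\boldsymbol\Delta=\boldsymbol\Pi$ yields
$$\Delta^t_{xy}\le\Pi_{xy}+\sum_z(\Delta^U_{xz}-\Pi_{xz})_+\,\phi_{zy}.$$
The positive parts sum to at most $\frac12$. Hence $\Phi\le B(U)+1+\Phi/2$, that is,
$$\Phi\le2B(U)+2.\tag{6}$$

For $U=T_{bwd}$, the set $Y$ contains every node, so $\bar F_o\le\Phi$. For $U=T_{avg}$, it contains at least half of them, so $F_o\le2\Phi$. Now (5) and (6) give both upper bounds. Appendix B constructs the feedforward graphs. □

**Remark on Averaging.** Trivially $B(U)\le U$. So (6) gives $\bar F_o\le2T_{bwd}+2$ and $F_o\le4T_{avg}+4$ for all weights and any number of sources. For backward mixing, the average-case tradeoff conjectured by Tjandra et al. thus holds when either metric is averaged.

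It fails when both are averaged. Give every non-source node self-loop weight $\frac12$. Let the sink give weight $\frac14$ to a line of $\lfloor n/8\rfloor$ nodes leading to the source. Let it spread $\frac14$ over the other nodes, which attend only to themselves and the source. For large $n$ we have $T_{avg}\le4$, while the line alone gives $\bar F_o\gtrsim\sqrt n$.

### 6.3. The Limit for Uniform Graphs

A weighted graph can make one node arbitrarily slow at no cost. A uniform graph must build its delays out of nodes, which gives a bound independent of the mixing time.

**Theorem 6.3.** *The largest value of $\bar F_o$ over uniform graphs on $n$ nodes is $\Theta(\sqrt n\log n)$.*

*Proof Sketch.* The non-zero eigenvalues of $\mathbf I-\boldsymbol\Delta$ have product at least $n^{-n}$. This makes later scales more expensive in Theorem 6.1, and a weighted Cauchy–Schwarz inequality gives the upper bound. The lower bound joins traps with exponentially growing escape times. Appendix C gives the complete proof. □

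## 7. Conclusion

We have bounded the fidelity of computational graphs without assuming acyclicity or symmetry. Among residual graphs, the ring is optimal up to a constant when all nodes are outputs. With one output, feedforward graphs are optimal at every mixing time. The following questions remain.

- **Uniform Graphs.** For dense uniform graphs, our bound on $F_{all}$ exceeds the value of the ring by a factor of order $\sqrt{\log d_{\max}}$. Also, Theorem 6.3 is proved tight for averaged fidelity, but not for minimax fidelity.
- **Changing Attention.** As in the original framework, one matrix $\boldsymbol\Delta$ governs every layer. Attention that varies with depth or input is covered only under the hypothesis of Corollary 5.2.
- **Signed Weights.** The proof uses positivity throughout. We do not determine what cancellation between paths can achieve.

## Impact Statement

This work is theoretical and reports no experiments. We see no societal consequences specific to it.

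## References

Abnar, S. and Zuidema, W. Quantifying attention flow in transformers. *ACL*, 2020.

Aldous, D. and Shepp, L. The least variable phase type distribution is Erlang. *Stochastic Models*, 3(3):467–473, 1987.

Alon, U. and Yahav, E. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.

Chiclana, R. Nonconcentration of hitting times for random walks on graphs. arXiv:2605.17513, 2026.

Deac, A., Lackenby, M., and Veličković, P. Expander graph propagation. *Learning on Graphs*, 2022.

Di Giovanni, F., Giusti, L., Barbero, F., Luise, G., Liò, P., and Bronstein, M. On over-squashing in message passing neural networks: The impact of width, depth, and topology. arXiv:2302.02941, 2023.

Hopf, E. The general temporally discrete Markoff process. *J. Rational Mech. Anal.*, 3:13–45, 1954.

Kesten, H. On the number of self-avoiding walks. *J. Math. Phys.*, 4:960–969, 1963.

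Mecke, J. Stationäre zufällige Maße auf lokalkompakten Abelschen Gruppen. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 9:36–58, 1967.

Norris, J., Peres, Y., and Zhai, A. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.

Sáez de Ocáriz Borde, H. Beyond parallelism: Synergistic computational graph effects in multi-head attention. arXiv:2507.02944, 2025.

Tjandra, B. A., Wigderson, A., Araújo, J. G. M., Vitvitskyi, A., Barbero, F., and Veličković, P. Feedforward mixing is as sharp as it is slow in reverse. *CTB@ICML*, 2026.

Topping, J., Di Giovanni, F., Chamberlain, B. P., Dong, X., and Bronstein, M. M. Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*, 2022.

Vitvitskyi, A., Araújo, J. G. M., Lackenby, M., and Veličković, P. What makes a good feedforward computational graph? arXiv:2502.06751, 2025.

## A. Proof of Theorem 4.2

### A.1. Detour Systems

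A *step* is a pair $(x,z)$ with $\Delta_{xz}>0$, possibly with $x=z$. A walk $\gamma$ has $|\gamma|$ steps and weight $\mu(\gamma)$, the product of their probabilities.

Let $h>0$ and let $b\ge1$ be an integer. An *$(h,b)$-system* declares each step *flexible* or *rigid*. It gives each flexible step $e=(x,z)$ a non-empty set $\mathcal D_e$ of walks from $x$ to $z$, called *detours*. Each detour $\ell$ must have *delay* $\|\ell\|=|\ell|-1$ in $[h,b]$. Its *rate* and *price* are
$$r(\ell)=\frac{\mu(\ell)}{\sum_{\ell'\in\mathcal D_e}\mu(\ell')\|\ell'\|},\qquad p(\ell)=\frac{\Delta_{xz}}{\sum_{\ell'\in\mathcal D_e}\mu(\ell')\|\ell'\|}.$$
We require that, in any walk, the initial segments that are detours have total price at most $2/h$.

The definition gives
$$\sum_{\ell\in\mathcal D_e}r(\ell)\|\ell\|=1,\qquad r_e:=\sum_{\ell\in\mathcal D_e}r(\ell)\le\min\{1,1/h\}.\tag{7}$$
Let $R_z$ be the maximum, over starting nodes, of the expected number of rigid steps into $z$ among the first $b$ steps.

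**Lemma A.1.** *For every dyadic $h$ and integer $b\ge4h$, there is an $(h,b)$-system with $R_z\le8hD_z(h)$ for all $z$.*

*Proof.* **Case $h\ge1$.** Let $q_z$ be the probability that the walk from $z$ is at $z$ at some time in $[h,b]$.

If $q_z\ge\frac12$, make every step into $z$ flexible. Its detours consist of that step followed by a walk from $z$, stopped at its first visit to $z$ at a time in $[h,b]$. Each price is at most $1/(hq_z)\le2/h$. Any walk has at most one initial segment that is a detour, and $R_z=0$.

If $q_z<\frac12$, make every step into $z$ rigid. The Markov property gives $g_z(b)\le g_z(h)+q_zg_z(b)$, so
$$R_z\le g_z(b)\le2g_z(h).\tag{8}$$
So far we have used only $b\ge h$. As $b\ge4h$, (8) also gives $\rho_z(4h)\le\rho_z(h)/2$. Hence $R_z\le2h\rho_z(h)\le4hD_z(h)$.

**Case $h\le\alpha$.** Make every step $(x,z)$ flexible, with the single detour $(x,x,z)$. Its price is $1/\Delta_{xx}\le1/h$, and $R_z=0$.

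**Case $\alpha<h<1$ and $\kappa h>\frac14$.** Use the $(1,b)$-system from the first case, which is also an $(h,b)$-system. By (8), $R_z\le2\le8hD_z(h)$.

**Case $\alpha<h<1$ and $\kappa h\le\frac14$.** If $\Delta_{xx}\ge h$, make every step $(x,z)$ flexible with the single detour $(x,x,z)$, as above.

If $\Delta_{xx}<h$, let $q_{xz}$ be the probability that the walk from $x$ visits $z$ at some time in $[2,b+1]$. Make $(x,z)$ flexible exactly when $q_{xz}\ge h$. Its detours are the walks from $x$ stopped at the first such visit, each of price at most $\Delta_{xz}/h$. A walk from $x$ has at most one initial detour ending at each $z$, so the total price is at most $1/h$.

If $(x,z)$ is rigid, the walk from $x$ visits $z$ at a time in $[1,b]$ with probability at most $\Delta_{xz}+q_{xz}\le2\kappa h$. From an arbitrary start, stop on first reaching any such $x$, and again at the next visit to $z$. This gives $R_z\le2\kappa h(1+R_z)$, so $R_z\le4\kappa h=4hD_z(h)$. □

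### A.2. Detours Limit Concavity

Fix nodes $o,y$ and an $(h,b)$-system. Sums over $\gamma$ range over all walks from $o$ to $y$. Inside them, $t=|\gamma|$ and $\mathrm{rig}(\gamma)$ is the number of rigid steps.

**Lemma A.2.** *Let $H:\mathbb R\to[0,\infty)$ have a Lipschitz second derivative, with $H$, $H''$ and $H'''$ decaying exponentially. Then*
$$-\sum_tt^2\Delta^t_{oy}H''(t)\le\sum_\gamma\mu(\gamma)\Big[(2t\,\mathrm{rig}(\gamma)+t)|H''(t)|+2bt^2\sup_{[t,t+2b]}|H'''|+\frac{9t}h\sup_{[t,t+b]}H\Big].$$

*Proof.* An *occurrence* in $\gamma$ is an interval of steps that forms a detour. Let $N(\gamma)$ be the total price of all occurrences. Let $\bar N(\gamma)$ be the sum of $r_e$ over the flexible steps of $\gamma$, with multiplicity. We expand
$$0\le\sum_\gamma\mu(\gamma)H(t)\big(N(\gamma)-\bar N(\gamma)\big)^2.\tag{9}$$
Both $N$ and $\bar N$ are at most $2t/h$, so all sums converge absolutely.

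Contracting an occurrence to the step joining its endpoints is a bijection. It maps walks $\gamma'$ with a marked occurrence to walks $\gamma$ with a marked flexible step and a detour $\ell$ for that step. Under this bijection,
$$\mu(\gamma')p(\ell)=\mu(\gamma)r(\ell),\qquad|\gamma'|=|\gamma|+\|\ell\|.\tag{10}$$
Two occurrences that share no step can be contracted simultaneously.

*Disjoint pairs.* Consider the terms of (9) whose two factors use no common position of $\gamma$. By (10), they sum to
$$\sum_\gamma\mu(\gamma)\sum_{u\ne v}\sum_{\ell,\ell'}r(\ell)r(\ell')\Big[H(t+\|\ell\|+\|\ell'\|)-H(t+\|\ell\|)-H(t+\|\ell'\|)+H(t)\Big].$$
Here $u,v$ range over the positions of flexible steps, and $\ell,\ell'$ over their detours. The bracket is a double integral of $H''$, and is at most
$$\|\ell\|\|\ell'\|\Big(H''(t)+2b\sup_{[t,t+2b]}|H'''|\Big).$$
Put $s=t-\mathrm{rig}(\gamma)$. By (7), the disjoint pairs contribute at most
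$$\sum_\gamma\mu(\gamma)\Big[s(s-1)H''(t)+2bt^2\sup_{[t,t+2b]}|H'''|\Big].$$

*Overlapping pairs.* Those from $-2N\bar N$ are non-positive and can be dropped. Those from $\bar N^2$ sum to at most $t/h$ in each walk, because $r_e^2\le1/h$.

If two occurrences overlap, one starts at one of the $|\ell|\le2\|\ell\|$ steps of the other, which we call $\ell$. The occurrences starting at a given step have total price at most $2/h$. So the overlapping part of $N^2$ is at most $\frac8h\sum p(\ell)\|\ell\|$, summed over occurrences. By (10) and (7), it contributes at most $\sum_\gamma\mu(\gamma)\frac{8t}h\sup_{[t,t+b]}H$.

Insert these bounds in (9) and use $0\le t^2-s(s-1)\le2t\,\mathrm{rig}(\gamma)+t$. □

### A.3. Halving the Window

Fix $\tau\in[T,2T]$, and define
$$K_w(u)=\frac{e^{-|u|/w}}{2w},\qquad Q(w)=\sum_{t\ge0}(t/T)^2\,\Delta^t_{oy}\,K_w(t-\tau).$$
For $w\le T$ we have $K_w(t-\tau)/K_{2w}(t-\tau)\le2e^{1-t/(2T)}$. Hence, for $j\in\{1,2\}$ and $t\ge0$,
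$$(t/T)^jK_w(t-\tau)\lesssim e^{-t/(4T)}K_{2w}(t-\tau).\tag{11}$$
In particular,
$$Q(w)\lesssim(T/w)\,M_T(o,y).\tag{12}$$

**Lemma A.3.** *Suppose $h\le b\le w\le T/2$, and put $\delta=b/w+w^2/(hT)$. For any $(h,b)$-system,*
$$Q(w)-Q(2w)\lesssim\delta\,Q(2w)+\delta\,M_T(o,y)+\frac1b\sum_zR_zM_T(z,y).$$

*Proof.* Write $K(t)=K_{2w}(t-\tau)$ and take $H(t)=\frac13(4K_{2w}-K_w)(t-\tau)$. The corners of the two kernels cancel, and
$$-3w^2H''(t)=(K_w-K_{2w})(t-\tau).$$
Since $K_w\le2K_{2w}$, we have $0\le H\lesssim K$, $|H''|\lesssim K/w^2$ and, away from $\tau$, $|H'''|\lesssim K/w^3$. On $[t,t+2b]$, the function $K$ is at most $eK(t)$.

Multiply Lemma A.2 by $3w^2/T^2$ and use $h\le w^2$. This gives
$$Q(w)-Q(2w)\lesssim\frac bwQ(2w)+\frac{w^2}{hT}\sum_t\frac tT\Delta^t_{oy}K(t)+\frac1T\sum_\gamma\mu(\gamma)\,\mathrm{rig}(\gamma)\,\frac tTK(t).$$

In the sum over $t$, the times $t\ge T/2$ give at most $2Q(2w)$. For $t<T/2$ we have $K(t)\le1/|t-\tau|\le2/T$, so these times give $O(M_T(o,y))$.

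For the last term, let $f_z(u)$ be the probability that step number $u$ of the walk from $o$ is rigid and ends at $z$. Split $\gamma$ after a marked rigid step and apply (11) with width $2w$. The last term is then at most a constant times
$$\frac1T\sum_z\sum_{v\ge0}e^{-v/(4T)}\Delta^v_{zy}\sum_{u\ge1}f_z(u)K_{4w}(u+v-\tau).$$
By the Markov property, $f_z$ sums to at most $R_z$ over any $b$ consecutive times. On an interval of length $b$, the maximum of $K_{4w}$ is at most $e^{1/4}/b$ times its integral there. As $K_{4w}$ integrates to $1$, the sum over $u$ is at most $e^{1/4}R_z/b$. This proves the lemma. □

*Proof of Theorem 4.2.* If $\lambda\ge T$, the claim follows from $\Delta^\tau_{oy}\le e^{1/2}\,T\,M_T(o,y)$. Otherwise, for $0\le k\le\log(T/\lambda)$, put
$$w_k=\frac T{\lambda2^k},\qquad\varepsilon_k=2^{-\lfloor k/4\rfloor},\qquad b_k=\lceil\varepsilon_kw_k\rceil,\qquad h_k=\frac{w_k^2}{\varepsilon_kT}=\frac{\theta_kT}{\lambda^2}.$$
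Each $h_k$ is dyadic, $b_k\le w_k$, and
$$\frac{h_k}{b_k}\le\frac1{\lambda2^k\varepsilon_k^2}\le\frac{2^{-k/2}}\lambda\le\frac14.$$

For $k\ge1$, Lemmas A.1 and A.3 therefore give
$$Q(w_k)\le(1+C\delta_k)Q(w_{k-1})+C\delta_kM_T(o,y)+\frac{C2^{-k/2}}\lambda\sum_zD_z(h_k)M_T(z,y),$$
where $\delta_k\le2\varepsilon_k+1/w_k$. The $w_k$ are distinct powers of two ending at $1$. So $\sum_k\delta_k$ and $\prod_k(1+C\delta_k)$ are bounded by absolute constants.

Unroll the recursion. It starts from $Q(w_0)\lesssim\lambda M_T(o,y)$, by (12), and ends at $Q(1)\ge\Delta^\tau_{oy}/2$. □

## B. The Feedforward Graphs of Theorem 6.2

**Case $T\le100n$.** Put $L=\min\{n-2,\lfloor T/32\rfloor\}$. Split the nodes other than the source and sink into $q=\lfloor(n-2)/L\rfloor$ lines, each with between $L$ and $2L$ nodes. Every non-source node has self-loop weight $\frac12$. The sink divides its remaining weight equally among the heads of the lines. Each line leads the backward walk to the source.

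From any node, the expected time to reach the source is at most $6L$. Markov's inequality gives $T_{bwd}\le32L\le T$. A line node $y$ at distance $k\le2L$ from the sink has
$$\Delta^{2k}_{oy}=\frac1q\binom{2k}{k}4^{-k}\gtrsim\frac{\sqrt L}n.$$
The source and sink have fidelity $1$. Hence $F_o\gtrsim\sqrt L\gtrsim\sqrt T\gtrsim\Psi(T)$.

**Case $T>100n$.** Use a single line, and put $\beta=\min\{1,n^{-1}\ln(T/(10n))\}$. For $0\le i\le n-2$, give the node at distance $i$ from the sink the self-loop weight $1-1/\nu_i$, where $\nu_i=2e^{\beta i}$.

The holding time at this node is geometric with mean $\nu_i$. It has variance at most $\nu_i^2$, and is at least $\nu_i/2$ with probability at least $\frac12$. The expected time to reach the source is at most $2ne^{\beta n}\le T/5$, so $T_{bwd}\le T$.

Apply Lemma 5.3 with $\nu=\nu_i/2$ and $\sigma^2=\sum_{l\le i}\nu_l^2\le2\nu_i^2/\beta$. Every node has fidelity $\Omega(\sqrt\beta)$, so $F_o\gtrsim n\sqrt\beta\gtrsim\Psi(T)$. □

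## C. Proof of Theorem 6.3

### C.1. Upper Bound

In a uniform graph, $\alpha\ge1/n$, $m\le n\log n$ and $D(h)\le n$. Put
$$E(u)=\sum_z(\rho_z(u)-\Pi_{zz}).$$
Since $g_z$ is subadditive and $\rho_z(u)\to\Pi_{zz}$, each summand is non-negative. Also, $E(2^i)$ is non-increasing in $i$, and $D(h)=E(h)-E(4h)$ for dyadic $h\ge1$.

**Lemma C.1.** *In a uniform graph, $\sum_{i\ge0}E(2^i)\lesssim n\log n$.*

*Proof.* Let $\zeta$ range over the eigenvalues of $\boldsymbol\Delta$ other than $1$, with multiplicity. All have $|\zeta|<1$. Taking traces gives
$$\eta(u):=uE(u)=\sum_\zeta\frac{1-\zeta^u}{1-\zeta}.$$
From $\sum_{u\ge2}\frac{\zeta^u}{u(u-1)}=\zeta+(1-\zeta)\ln(1-\zeta)$, we obtain
$$\sum_{u\ge2}\frac{\eta(u)}{u(u-1)}=\sum_\zeta\big(1-\ln|1-\zeta|\big).$$
The product $\prod_\zeta(1-\zeta)$ is non-zero and is a sum of principal minors of $\mathbf I-\boldsymbol\Delta$. It becomes an integer when multiplied by the product of all in-degrees, so its modulus is at least $n^{-n}$. The displayed sum is therefore at most $n+n\ln n$.

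For dyadic $h\ge8$, average the inequality $\eta(h)\le\eta(u)+\eta(h-u)$ over $u\in[h/4,3h/4]$. This gives
$$E(h)\le4\sum_{h/4\le u\le3h/4}\frac{\eta(u)}{u(u-1)}.$$
Each $u$ lies in at most two of these ranges. Finally, $E(1)$, $E(2)$ and $E(4)$ are at most $n$. □

Let $h_0=2^{\lceil\sqrt n\rceil}$ and $U=n^3h_0^2$.

**Depths below $U$.** Suppose a scale $T$ with $S_T\ge C_1$ is assigned to $(k,h)$ in (3). Then $16\le\lambda_T^2\le6n2^{-k/4}$, so $2^k\le n^4$ and $T=h\lambda_T^2/\theta_k\le6n^9h$. Therefore
$$\omega_T:=1+\Big(\log\frac T{6n^9}\Big)_+\le1+(\log h)_+.$$
Summation by parts gives $\sum_{i\ge0}iD(2^i)\le2\sum_{i\ge0}E(2^i)$. Combining this with (4), (1) and Lemma C.1,
$$\sum_{T:\,S_T\ge C_1}\omega_TS_T^2\lesssim\sum_h\big(1+(\log h)_+\big)D(h)\lesssim n\log n.$$
There are $O(\sqrt n)$ dyadic scales in $[1,U)$, and the sum of $1/\omega_T$ over them is $O(\log n)$. By Cauchy–Schwarz, $\sum_{T<U}S_T\lesssim\sqrt n\log n$.

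**Depths from $U$ onwards.** Write $\boldsymbol\Delta=\alpha\mathbf I+(1-\alpha)\mathbf P$ with $\mathbf P$ stochastic, so that $\boldsymbol\Delta^t$ is a binomial mixture of powers of $\mathbf P$. By unimodality, the $\ell^1$ distance between $\mathrm{Bin}(t,1-\alpha)$ and $\mathrm{Bin}(t+1,1-\alpha)$ is at most twice the largest atom of the former. That atom is $O(1/\sqrt{\alpha t})$.

For $t\ge U$ we thus have $|\Delta^{t+1}_{oy}-\Delta^t_{oy}|\lesssim1/(nh_0)$. Averaging over the next $h_0$ depths gives
$$\Delta^t_{oy}\le\mathbb P_o(\text{hit }y)\,\rho_y(h_0)+O(1/n)\le\Pi_{oy}+\big(\rho_y(h_0)-\Pi_{yy}\big)+O(1/n),$$
because $\Pi_{oy}=\mathbb P_o(\text{hit }y)\,\Pi_{yy}$. The right side sums over $y$ to $E(h_0)+O(1)$. By Lemma C.1 and monotonicity, $E(h_0)\lesssim\sqrt n\log n$.

Together, the two ranges give $\bar F_o\lesssim\sqrt n\log n$.

### C.2. Lower Bound

Since $\bar F_o\ge1$, we may assume $n$ is large. We adapt the standard ladder with resets, which gives directed walks exponential hitting times.

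For an integer $j\ge2$, put $a=\lceil\frac12\log j\rceil$ and $s=\lceil j/a\rceil$. Write $j=a_1+\dots+a_s$ with integers $1\le a_i\le a$. A *trap of level $j$* has floor nodes $x_1,\dots,x_{2^a-1}$ and ladder nodes $z_1,\dots,z_s$, so it has $O(j/\log j)$ nodes.

- Each floor node attends to itself and to $z_1$.
- Each $z_i$ attends to itself, to $z_{i+1}$, and to $x_1,\dots,x_{2^{a_i}-1}$.

Here $z_{s+1}$ denotes the node $x_1$ of the next trap.

An attempt to climb from the floor succeeds with probability $\prod_i2^{-a_i}=2^{-j}$. It lasts at most $6$ steps in expectation, since holding times have mean at most $2$ and each rung is passed with probability at most $\frac12$. So the expected escape time from any node of the trap is at most $8\cdot2^j$.

Let $W$ be the total time spent in the trap. By the Markov property,
$$\mathbb EW^2\le2\sum_{t\ge0}\mathbb E(W-t)_+\le2(8\cdot2^j)^2.$$
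Also $\mathbb P(W\ge2^{j-1})\ge\frac12$, because $W$ is at least the number of attempts, which is geometric with mean $2^j$.

For $2\le j\le n^{1/4}$, in increasing order, place in series
$$n_j=\Big\lceil\epsilon n\Big(\frac{\log j}{j\log n}\Big)^2\Big\rceil$$
traps of level $j$. They use $O(\sqrt n+\epsilon n)$ nodes, which is fewer than $n$ for a small absolute constant $\epsilon$ and large $n$. The remaining nodes form a line from the exit of the last trap to a source. Let $o$ be the node $x_1$ of the first trap.

Every trap is entered at its node $x_1$, so the times spent in different traps are independent. For $i\le j$ we have $n_i\le2(j/i)^2n_j$. The entrance time of any trap of level $j$ therefore has variance
$$O\Big(\sum_{i\le j}n_i4^i\Big)=O(n_j4^j).$$
By Lemma 5.3, that trap contributes $\Omega(n_j^{-1/2})$ to $\bar F_o$. Hence
$$\bar F_o\gtrsim\sum_j\sqrt{n_j}\gtrsim\frac{\sqrt n}{\log n}\sum_{2\le j\le n^{1/4}}\frac{\log j}j\gtrsim\sqrt n\log n.\qquad□$$
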